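# Three Linear Equations Can Destroy the Strong Convergence of Unrestricted Projection Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M_1,\dots,M_N$ be any closed subspaces of a real Hilbert space whose orthogonal complements have a nonclosed sum. We prove that a subspace of codimension three can be added so that some product of the projections onto these $N+1$ subspaces diverges in norm. In contrast, for two closed subspaces and one hyperplane or halfspace with a common point, every block-iterative projection method with relaxation parameters bounded away from $0$ and $2$ converges in norm. We also characterize the finite families of subspaces for which all such methods converge strongly whenever finitely many consistent linear inequalities are added. The case of two added equations remains open.

**Mathematics Subject Classification:** 47H09, 47J25, 46C05, 90C25

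**Keywords:** Convex feasibility problem, block-iterative method, products of projections, strong convergence, innate regularity

## 1. Introduction

Let $C_1,\dots,C_K$ be closed convex subsets of a real Hilbert space $H$ with nonempty intersection $C$. Projection methods look for a point of $C$ by using the projections $P_j$ onto the separate sets. With $A_j=I-P_j$, the *block-iterative methods* of Aharoni and Censor [1] have the form

$$x_{n+1}=x_n-\beta_n\sum_{j=1}^K w_n(j)A_jx_n,\qquad 0<\underline\beta\le\beta_n\le\overline\beta<2, \tag{1.1}$$

where each $w_n$ is a probability vector. The bounds on $\beta_n$ are assumed throughout. If $\beta_n=1$ and each $w_n$ is concentrated on one index, we speak of a *product of projections*. The method is *almost simultaneous* if a subsequence of $(w_n)$ converges to a vector with positive entries.

For closed subspaces, periodic products converge strongly, by von Neumann [17] and Halperin [10]. Sakai [19] extended this to products in which every index recurs with bounded gaps. Amemiya and Ando [2] proved that arbitrary products converge weakly, and asked whether they converge strongly. Paszkiewicz [18] gave a counterexample with five subspaces, and Kopecká and Müller [14] reduced the number to three; see also [15]. In these examples all the subspaces are constructed together for the purpose.

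Call a family of closed subspaces $M_1,\dots,M_N$ *regular* if $M_1^\perp+\dots+M_N^\perp$ is closed, and *innately regular* if all its subfamilies are regular. Bauschke [3] proved that all products converge strongly for innately regular families. Quantitative refinements are given in [9], and in [5] for polyhedral cones. Uniform estimates for subspaces of finite dimension or codimension appear in [12]. Innate regularity is not necessary, since von Neumann's theorem covers every pair of subspaces. The work closest to ours is that of Kopecká [13], who relates nonregularity to divergence by allowing projections onto suitable subspaces of the given ones.

For convex sets, Butnariu and Censor [8] obtained the following result.

**Theorem 1.1** *An almost simultaneous method converges strongly to a point of $C$ in each of these cases:*

*(A) one set meets the interior of the intersection of the others;*

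*(B) at most one set fails to be uniformly convex;*

*(C) all the sets are halfspaces;*

*(D) some set is boundedly compact;*

*(E) $\dim H<\infty$.*

Buong and Son [7] avoid these conditions by fixing equal weights and adding a vanishing Tikhonov term. Their paper sets case (C) beside the von Neumann–Halperin theorem, which suggests a question about the unmodified method (1.1). Does strong convergence persist when given closed subspaces are combined with finitely many scalar linear constraints?

In Section 2 we prove the following.

1. For **every** nonregular family of subspaces, adding a suitable subspace of codimension three makes some product of projections diverge. Three hyperplanes or four halfspaces can be added instead, and the method can be made almost simultaneous (Theorem 2.1). Thus two of the three subspaces in the Kopecká–Müller theorem may be any prescribed nonregular pair, while the third has codimension three.

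2. For any two closed subspaces and **one** hyperplane or halfspace with a common point, every method (1.1) converges strongly (Theorem 2.2).

3. A family of subspaces can be added to every consistent system in case (C) of Theorem 1.1 exactly when it is regular. For arbitrary weights the exact condition is innate regularity. This gives a converse to Bauschke's theorem (Theorem 2.3).

Two devices come from earlier counterexamples [11], [14], [15], [18]: moving a vector through successive quarter circles with little loss of norm, and approximating nested projections by high powers of one product. The new point is that three fixed functionals can encode all the directions needed in all the quarter circles. The convergence proof combines a bisection argument with Sakai's device [19] of testing against an iterate of least residual.

Below, $d(x,G)$ is the distance from $x$ to $G$. All subspaces, hyperplanes and halfspaces are closed, and $M=M_1\cap\dots\cap M_N$.

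## 2. Main results

We shall often use two elementary facts. Put $\omega_{n,j}=\beta_nw_n(j)$ in (1.1). For $c\in C$ we have $\langle A_jx,x-c\rangle\ge\|A_jx\|^2$. Expanding the square therefore gives

$$\|x_{n+1}-c\|^2\le\|x_n-c\|^2-(2-\overline\beta)\sum_j\omega_{n,j}\langle A_jx_n,x_n-c\rangle. \tag{2.1}$$

Next, if the maps $U_n$ are nonexpansive, $x_{n+1}=U_nx_n$, and $(y_n)$ is any sequence with $y_0=x_0$, then

$$\|x_n-y_n\|\le\sum_{l<n}\|U_ly_l-y_{l+1}\|. \tag{2.2}$$

The first lemma is standard; see [4].

**Lemma 2.1** *A family $M_1,\dots,M_N$ is regular if and only if $d(x,M)\le\kappa\max_jd(x,M_j)$ for some $\kappa$ and all $x$. In that case there is $\kappa'$ such that every $v\in\sum M_j^\perp$ can be written as $v=\sum v_j$, with $v_j\in M_j^\perp$ and $\sum\|v_j\|\le\kappa'\|v\|$. Adding finitely many subspaces of finite codimension preserves regularity and innate regularity.*

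**Proof.** The operator $x\mapsto(P_{M_j^\perp}x)_j$ has kernel $M$, and its adjoint has range $\sum M_j^\perp$. The closed range and open mapping theorems give the first two claims. The last holds because the sum of a closed subspace and a finite-dimensional subspace is closed. ∎

For subspaces $L_1,\dots,L_K$ and $A_j=P_{L_j^\perp}$, consider the linear recursion

$$x_{n+1}=x_n-\sum_j\omega_{n,j}A_jx_n,\qquad \omega_{n,j}\ge0,\quad\sum_j\omega_{n,j}\le\overline\beta<2. \tag{2.3}$$

Each step is nonexpansive, and remains so if some terms are omitted. Call $\sum_{s\le n<t}\omega_{n,j}$ the *weight* of $j$ on $[s,t)$, and put

$$D(s,t)=\sum_{s\le n<t}\sum_j\omega_{n,j}\|A_jx_n\|^2.$$

The computation behind (2.1) gives

$$(2-\overline\beta)D(s,t)\le\|x_s\|^2-\|x_t\|^2\le2D(s,t). \tag{2.4}$$

In particular, $D(0,\infty)<\infty$.

**Lemma 2.2** *Let $S\subset\{1,\dots,K\}$ be empty or such that $(L_j)_{j\in S}$ is innately regular. There is a constant $\kappa_S$ with the following property. If every $j\notin S$ has weight at most $3$ on $[s,t)$, then*

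$$\|x_n-x_s\|\le\kappa_S\sqrt{D(s,t)}\qquad(s\le n\le t).$$

**Proof.** Write $D=D(s,t)$. By the Cauchy–Schwarz inequality,

$$\sum_{s\le n<t}\omega_{n,j}\|A_jx_n\|\le\sqrt{3D}\qquad(j\notin S). \tag{2.5}$$

This settles the case $S=\emptyset$. We continue by induction on $|S|$.

If some $j\in S$ has weight less than $1$ on $[s,t)$, apply the result for $S\setminus\{j\}$. Otherwise let $t'\le t$ be the first time such that every $j\in S$ has weight at least $1$ on $[s,t')$. Some $j\in S$ has weight less than $3$ there. By induction, $\|x_n-x_s\|\le\kappa_1\sqrt D$ for $s\le n\le t'$.

For each $j\in S$ there is $n\in[s,t')$ with $\|A_jx_n\|^2\le D$. Hence $d(x_s,L_j)\le(1+\kappa_1)\sqrt D$. Lemma 2.1 gives $p\in\bigcap_{j\in S}L_j$ with $\|x_s-p\|\le\kappa_2\sqrt D$. Finally,

$$\|x_{n+1}-p\|\le\|x_n-p\|+\sum_{j\notin S}\omega_{n,j}\|A_jx_n\|.$$

By (2.5), $\|x_n-x_s\|\le(2\kappa_2+K\sqrt3)\sqrt D$ for $s\le n\le t$. ∎

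The next lemma handles one additional functional. No bound on the numbers $\nu_i$ is assumed.

**Lemma 2.3** *Let $y_0,\dots,y_n\in H$, let $z_r,\nu_i$ be real numbers, and let $q_r,\varepsilon_i\ge0$. Suppose that, for $1\le i\le n$ and $0\le r\le n$,*

$$\|y_i-y_{i-1}\|\le\varepsilon_i,\qquad\big|\|y_i\|^2-\|y_{i-1}\|^2\big|\le\varepsilon_i^2,\qquad\max(q_{i-1},q_i)\le\varepsilon_i,$$

$$|\langle y_i-y_{i-1},y_r\rangle-\nu_iz_r|\le\varepsilon_iq_r. \tag{2.6}$$

*Then $\|y_n-y_0\|^2\le\kappa_0\sum_i\varepsilon_i^2$, where $\kappa_0$ is an absolute constant.*

**Proof.** For $s\le t$ put

$$\Delta(s,t)=\|y_t-y_s\|,\qquad E(s,t)=\sum_{s<i\le t}\varepsilon_i^2,\qquad\Lambda(s,t)=\sum_{s<i\le t}\nu_i.$$

Call $r$ *admissible* for $[s,t]$ if $q_r\le\varepsilon_i$ whenever $s<i\le t$. Sum (2.6) with $r=t$, and use $2\langle y_t-y_s,y_t\rangle=\Delta(s,t)^2+\|y_t\|^2-\|y_s\|^2$. This gives

$$|\Delta(s,t)^2-2\Lambda(s,t)z_t|\le3E(s,t)\quad\text{if $t$ is admissible for $[s,t]$}. \tag{2.7}$$

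In the same way,

$$|\Delta(s,t)^2+2\Lambda(s,t)z_s|\le3E(s,t)\quad\text{if $s$ is admissible for $[s,t]$}. \tag{2.8}$$

The hypotheses are preserved when we reverse the order of the indices and change the signs of the $\nu_i$. Each statement below therefore has a reversed version.

*Step 1. Let $s=t_0<\dots<t_k=t$. Suppose that, for each $l\ge1$, the index $t_l$ is admissible for $[s,t_l]$ and $\Delta(t_{l-1},t_l)^2\le cE(t_{l-1},t_l)$. Then*

$$\Delta(s,t)^2\le49(2c+9)E(s,t).$$

Write $\Delta=\Delta(s,t)$ and $E=E(s,t)$. By (2.7),

$$2|\Lambda(t_{l-1},t_l)z_{t_l}|\le(c+3)E(t_{l-1},t_l).$$

Let $r$ be the last of $t_1,\dots,t_k$ with $|z_r|<|z_t|/2$, and let $r=s$ if there is none. Summing over the $t_l>r$ gives $2|\Lambda(r,t)z_t|\le(2c+6)E$. Applying (2.7) on $[r,t]$ and on $[s,t]$, we obtain

$$\Delta(r,t)^2\le(2c+9)E,\qquad2|\Lambda(s,r)z_t|\le\Delta^2+(2c+9)E.$$

If $r>s$, then (2.7) and the choice of $r$ give

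$$\Delta(s,r)^2\le|\Lambda(s,r)z_t|+3E\le\tfrac12\Delta^2+(2c+9)E.$$

This bound is trivial if $r=s$. The triangle inequality now yields $\Delta\le\Delta/\sqrt2+2\sqrt{(2c+9)E}$, which proves the claim.

*Step 2. Call $[s,t]$, $s<t$, an arch if $q_r\ge\max(q_s,q_t)$ whenever $s<r<t$. Every arch satisfies $\Delta(s,t)^2\le1471\,E(s,t)$.*

Both ends of an arch are admissible for it. Indeed, either it consists of one step, or each of its steps has an interior endpoint.

Colour $r$ red if $z_r\ge0$, and blue otherwise. If the ends of an arch have the same colour, one of the numbers $\Lambda(s,t)z_t$ and $-\Lambda(s,t)z_s$ is nonpositive. By (2.7) and (2.8),

$$\Delta(s,t)^2\le3E(s,t). \tag{2.9}$$

Suppose that the ends have different colours. If $t>s+1$, cut the arch at an interior index where $q$ is least. Both parts are arches, and exactly one has ends of different colours. Keep that part and repeat, until a single step $[r-1,r]$ remains.

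The discarded parts partition $[s,r-1]$ and $[r,t]$, and each satisfies (2.9). The right end $t'$ of a discarded part in $[r,t]$ was the right end of an arch containing $[r,t']$. It is therefore admissible for $[r,t']$. Step 1 with $c=3$ gives $\Delta(r,t)^2\le735E(r,t)$. Its reversed version gives the same estimate on $[s,r-1]$. Since $\Delta(r-1,r)\le\varepsilon_r$, the claim follows from the triangle and Cauchy–Schwarz inequalities.

*Step 3.* Let $r$ minimize $q$ on $[0,n]$. Put $t_0=0$. While $t_l<r$, let $t_{l+1}$ be the first later index with $q_{t_{l+1}}\le q_{t_l}$. This sequence ends at $r$. Each $[t_{l-1},t_l]$ is an arch, and each $t_l$ is admissible for $[0,t_l]$. Steps 1 and 2 bound $\Delta(0,r)^2$ by an absolute multiple of $E(0,r)$. The reversed argument applies to $[r,n]$. ∎

The last lemma contains the construction behind the divergence theorem. Let $X=H_0\oplus\ell^2$, where $H_0$ is any Hilbert space. Let $(\xi_i)_{i\ge1}$ be the standard basis of $\ell^2$, and let $Q_i$ be the projection of $X$ onto the closed span of $\xi_i,\xi_{i+1},\dots$. We call $Q_i$ the *tail projection starting at* $\xi_i$.

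**Lemma 2.4** *There are linearly independent $c_0,c_1,c_2\in\ell^2$ and a subsequence $(e_k)_{k\ge0}$ of $(\xi_i)$ with the following property. Let $Z$ be a subspace of $X$ such that*

$$Z\cap\ell^2=\{c_0,c_1,c_2\}^\perp\cap\ell^2.$$

*Then there are finite products $W_k$, $k\ge4$, of the operators $Q_i$ and $Q_iP_Z$ such that*

$$\sum_{k\ge4}\|W_ke_k-e_{k+1}\|\le\tfrac18.$$

*Each $W_k$ contains $P_Z$, and each $Q_i$ occurs in only finitely many $W_k$.*

**Proof.** *The three vectors.* Put $n_r=2^{r+8}$ and $b_r=n_r^4$ for $r\ge0$. Rename the basis, in its given order, as

$$e_0,\ \Gamma_1,\ e_1,\ e_2,\ \Gamma_2,\ e_3,\ e_4,\ \Gamma_3,\ e_5,\ \dots$$

Here the group $\Gamma_r=(g_{r,1},\dots,g_{r,n_r})$ stands between $e_{2r-2}$ and $e_{2r-1}$. Put $\theta_{r,i}=i\pi/(2n_r)$, $h_0=h_1=0$, and, for $r\ge1$,

$$h_{2r}=\sum_{i=1}^{n_r}b_r^{\,n_r+1-i}\cos\theta_{r,i}\;g_{r,i},\qquad h_{2r+1}=\sum_{i=1}^{n_r}b_r^{\,n_r+1-i}\sin\theta_{r,i}\;g_{r,i}.$$

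For $r\ge0$ choose $0<\sigma_r\le1/2$ so small that

$$\sigma_r\|e_{k+3}+h_{k+3}\|\le\tfrac12n_k^{-2}\qquad(k=2r,\ 2r+1).$$

Let $\gamma_0=\gamma_1=\gamma_2=1$ and $\gamma_{k+3}=\sigma_{\lfloor k/2\rfloor}\gamma_k$. With all congruences taken modulo $3$, define

$$c_j=\sum_{l\equiv j}\gamma_l(e_l+h_l)\quad(j=0,1,2),\qquad f_k=\gamma_k^{-1}c_{k\bmod3}.$$

For $t\ge1$, the term of $f_k$ with $l=k+3t$ has norm at most $2^{-t}n_k^{-2}$. Thus the series converge, and

$$f_k=\sum_{l<k,\ l\equiv k}\frac{\gamma_l}{\gamma_k}(e_l+h_l)+e_k+h_k+\rho_k,\qquad\|\rho_k\|\le n_k^{-2}. \tag{2.10}$$

The coordinates along $e_0,e_1,e_2$ show that the $c_j$ are linearly independent.

*One small rotation.* Every $k\ge4$ is of the form $2r$ or $2r+3$ for a unique $r\ge1$. Fix $k$ and this $r$, and write $n=n_r$, $b=b_r$, $\theta_i=\theta_{r,i}$. Put $\mu=1$ if $k=2r$, and $\mu=\sigma_r$ if $k=2r+3$. In both cases

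$$\gamma_k=\mu\gamma_{2r},\qquad\gamma_{k+1}=\mu\gamma_{2r+1}. \tag{2.11}$$

Set

$$u_i=\cos\theta_i\,e_k+\sin\theta_i\,e_{k+1},\qquad v_i=-\sin\theta_i\,e_k+\cos\theta_i\,e_{k+1},$$

so that $u_0=e_k$ and $u_n=e_{k+1}$. Fix $1\le i\le n$. Let $Q$ and $Q'$ be the tail projections starting at $e_k$ and at $g_{r,i}$, respectively. Then $QQ'=Q$. Put

$$Y=Z\cap\operatorname{ran}Q',\qquad\kappa=4b^{\,n-i}/\mu\ge1.$$

The vector $u_i-\mu b^{-(n+1-i)}g_{r,i}$ lies in $\operatorname{ran}Q'$. By (2.11), it is orthogonal to $c_0,c_1,c_2$. Hence it lies in $Y$, and

$$d(u_i,Y)\le\frac4{b\kappa}. \tag{2.12}$$

Next consider

$$\varphi=Q'(-\sin\theta_i\,f_k+\cos\theta_i\,f_{k+1})\in Y^\perp.$$

By (2.11), $\mu f_k=f_{2r}$ and $\mu f_{k+1}=f_{2r+1}$. In the expansions (2.10) of these two vectors, the first sum is supported before $\Gamma_r$. Therefore

$$\mu\varphi=-\sin\theta_i\,e_{2r}+\cos\theta_i\,e_{2r+1}+\sum_{l=i}^nb^{\,n+1-l}\sin(\theta_l-\theta_i)\,g_{r,l}+\rho,\qquad\|\rho\|\le1.$$

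The term $l=i$, which carries the largest power of $b$, vanishes. So $\mu\|\varphi\|\le2+2b^{\,n-i}$, and $\|\varphi\|\le\kappa$.

Both $h_k$ and $h_{k+1}$ are supported before $e_k$, as are the first sums in (2.10) for $f_k$ and $f_{k+1}$. Hence $\|Q\varphi-v_i\|\le2n^{-2}$. It follows that

$$|\langle v_i,y\rangle|\le\kappa\,d(y,Y)+2n^{-2}\|y\|\qquad(y\in\operatorname{ran}Q). \tag{2.13}$$

Let $S_i=QP_YQ$, acting on $\operatorname{ran}Q$. Then $0\le S_i\le I$ and $\langle(I-S_i)y,y\rangle=d(y,Y)^2$. Take $p=p(i)=\lceil b\kappa^2\rceil\le2b\kappa^2$. Since $(1-t^p)^2\le p(1-t)$ on $[0,1]$, (2.12) gives

$$\|S_i^pu_i-u_i\|\le\sqrt p\;d(u_i,Y)\le6n^{-2}.$$

Since $(1-t)t^{2p}\le1/p$ on $[0,1]$, we have $d(S_i^py,Y)\le p^{-1/2}$ for unit vectors $y\in\operatorname{ran}Q$. Apply (2.13) to $S_i^py$ and take the supremum over $y$. This gives

$$\|S_i^pv_i\|\le\kappa p^{-1/2}+2n^{-2}\le3n^{-2}.$$

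Now $u_{i-1}=\cos\theta_1\,u_i-\sin\theta_1\,v_i$ and $1-\cos\theta_1\le2n^{-2}$. Hence

$$\|S_i^{p(i)}u_{i-1}-u_i\|\le11n^{-2}.$$

*The products.* By (2.2), the product $S_n^{p(n)}\cdots S_1^{p(1)}$ sends $e_k$ to within $11/n$ of $e_{k+1}$. By von Neumann's theorem, each factor $P_Y$ is the strong limit of $(Q'P_Z)^t$ as $t\to\infty$. Substituting a sufficiently large $t\ge1$, we obtain a product $W_k$ of the required form with

$$\|W_ke_k-e_{k+1}\|\le12/n_r.$$

Each $r$ belongs to at most two values of $k$. The sum of the errors is therefore at most $24\sum_{r\ge1}n_r^{-1}<1/8$. Also, $W_k$ uses only the tail projections starting at $e_k$ or in $\Gamma_r$. Thus each tail projection occurs in at most two of the $W_k$. ∎

We now state the divergence theorem.

**Theorem 2.1** *Let $M_1,\dots,M_N$ be subspaces of $H$ such that $\sum M_j^\perp$ is not closed. Let $a_0',a_1',a_2'\in M^\perp$ and $\varepsilon>0$. Then there are linearly independent $a_0,a_1,a_2\in M^\perp$ with $\|a_j-a_j'\|<\varepsilon$, and a unit vector $x_0$, such that the following hold for $Z=\{a_0,a_1,a_2\}^\perp$.*

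*(i) Some product of the projections onto $M_1,\dots,M_N,Z$, started at $x_0$ and using each set infinitely often, does not converge in norm.*

*(ii) The same is true if $Z$ is replaced by the three hyperplanes $a_j^\perp$. It is also true if $Z$ is replaced by the four halfspaces $\{x:\langle a_j,x\rangle\le0\}$, $0\le j\le3$, where $a_3=-(a_0+a_1+a_2)$.*

*(iii) For each of these three families, some almost simultaneous method with $\beta_n=1$, started at $x_0$, does not converge in norm.*

**Proof.** (i) Put $V=P_{M_N}\cdots P_{M_1}$ and $T=V^*V$. Then $T$ is a product of the given projections, $0\le T\le I$, and $\ker(I-T)=M$. By Lemma 2.1, there are unit vectors $x\in M^\perp$ for which

$$\|x-Vx\|\le\sum_jd(x,M_j)$$

is arbitrarily small. The spectral measure $F$ of $T$ therefore satisfies

$$F([0,1))=P_{M^\perp},\qquad F([\lambda,1))\ne0\quad\text{for all }\lambda<1. \tag{2.14}$$

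Choose $\lambda_0\in(0,1)$ so that the vectors $a_j''=F([0,\lambda_0])a_j'$ satisfy $\|a_j''-a_j'\|<\varepsilon/2$. Put $H_0=F([0,\lambda_0])H$, and form the abstract space $X=H_0\oplus\ell^2$. In $X$ define

$$a_j=a_j''+\delta c_j,\qquad j=0,1,2,$$

where $\delta>0$ and $\delta\|c_j\|<\varepsilon/2$. These vectors are linearly independent. Their orthogonal complement in $X$ satisfies the hypothesis of Lemma 2.4, which provides products $W_k$. Let $m_i<\infty$ be the total number of occurrences of $Q_i$ in these products, and put

$$\tau_i=\frac{2^{-i-3}}{1+m_i}.$$

Only now do we embed $X$ in $H$. Given $\lambda_{i-1}<1$, choose in turn an integer $p_i\ge1$ and numbers $\lambda_{i-1}<\lambda_i'<\lambda_i<1$ such that

$$\lambda_{i-1}^{\,p_i}\le\tau_i,\qquad1-(\lambda_i')^{p_i}\le\tau_i,\qquad F([\lambda_i',\lambda_i])\ne0.$$

This is possible by (2.14). Identify $\xi_i$ with a unit vector in the range of $F([\lambda_i',\lambda_i])$. Then $X$ becomes a subspace of $M^\perp$. It contains the $a_j$, so $P_Z$ acts on $X$ as the projection used in Lemma 2.4.

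For $y\in X$, the vector $y-Q_iy$ has spectral support in $[0,\lambda_{i-1}]$, while $Q_iy$ has spectral support in $[\lambda_i',1]$. Hence

$$\|T^{p_i}y-Q_iy\|\le\tau_i\|y\|\qquad(y\in X). \tag{2.15}$$

Start at $x_0=e_4$ and apply $W_4,W_5,\dots$ factor by factor. This orbit stays in the unit ball of $X$. By (2.2), it comes within $1/8$ of every $e_k$, $k\ge4$.

Now replace each $Q_i$ by $T^{p_i}$. The result is a product of the projections onto $M_1,\dots,M_N,Z$ which uses each of them infinitely often. By (2.2) and (2.15), corresponding iterates differ by at most $\sum m_i\tau_i\le1/8$. The new orbit $(x_n)$ therefore comes within $1/4$ of every $e_k$, $k\ge4$. Since the $e_k$ are orthonormal, it is not a Cauchy sequence.

(ii) In either case the added sets have intersection $Z$. Let $R$ be one cycle of the projections onto them. For any $x$, the iterates $R^tx$ stay in the three-dimensional affine space $x+Z^\perp$. Cyclic projections onto intersecting closed convex sets converge weakly to a common point [6]. Hence $R^tx\to P_Zx$ in norm.

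Replace the $l$-th occurrence of $P_Z$ by a power of $R$ whose error, at the corresponding point of $(x_n)$, is at most $2^{-l-4}$. By (2.2), the orbit changes by at most $1/16$, so it still diverges.

(iii) For the orbit in (i),

$$\|x_{n+1}-x_n\|^2=\|x_n\|^2-\|x_{n+1}\|^2\to0.$$

Each projection onto $Z$ is followed immediately by projections onto $M_1,\dots,M_N$. Thus $\max_jd(x_n,M_j)\to0$ along the iterates produced by $P_Z$. Select infinitely many of these iterates so that the corresponding maxima have sum at most $1/16$.

At each selected place, insert a simultaneous step with equal weights into the product from (i) or (ii). This step is nonexpansive. It moves the selected point $x_n\in Z$ by at most $\max_jd(x_n,M_j)$. By (2.2), the resulting almost simultaneous method comes within $3/8$ of every $e_k$, $k\ge4$. Since $3/4<\sqrt2$, it diverges. ∎

Part (a) of the next theorem is a version of Bauschke's result [3], included for completeness. Part (b) does not require the whole family to be regular.

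**Theorem 2.2** *Let $M_1,\dots,M_N$ be subspaces, let $G_1,\dots,G_m$ be affine hyperplanes or halfspaces, and suppose that all these sets have a common point. Assume one of the following:*

*(a) $M_1,\dots,M_N$ is innately regular;*

*(b) $m=1$ and every proper subfamily of $M_1,\dots,M_N$ is regular, which always holds when $N=2$.*

*Then every method (1.1) for these $N+m$ sets converges strongly. Its limit belongs to each set whose weights $w_n(j)$ have infinite sum.*

**Proof.** Translate a common point to the origin; the $M_j$ do not change. By (2.1), $\sum_n\omega_{n,j}\|A_jx_n\|^2<\infty$ for every $j$. The assertion about the limit therefore follows once convergence is proved.

We first reduce to the linear recursion (2.3). Consider a halfspace $\{x:\langle a,x\rangle\le b\}$, where $\|a\|=1$ and $b\ge0$.

- If $b=0$, its residual $A_jx_n$ is either zero or the residual for the hyperplane $a^\perp$.
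- If $b>0$, then $\langle A_jx,x\rangle\ge b\|A_jx\|$. By (2.1), its contributions to the steps are absolutely summable.

Hence $(x_n)$ satisfies a recursion (2.3), for the $M_j$ and $m$ linear hyperplanes, up to absolutely summable errors. By (2.2), the exact recursion started from $x_k$ at time $k$ stays within the tail sum of these errors from $(x_n)$. It is therefore enough to prove that all exact recursions (2.3) converge.

(a) The enlarged family is innately regular by Lemma 2.1. Apply Lemma 2.2 with $S$ equal to the set of all indices. Since $D(0,\infty)<\infty$, the sequence is Cauchy.

(b) Let the hyperplane be $a^\perp$. Removing any one $M_j$ from $M_1,\dots,M_N,a^\perp$ leaves an innately regular family. If some $M_j$ has finite total weight, Lemma 2.2 applies on all sufficiently late intervals and gives convergence.

Otherwise put $t_0=0$. Let $t_i$ be the first time such that every $M_j$ has weight at least $1$ on $[t_{i-1},t_i)$. Some $M_{j(i)}$ has weight less than $3$ on this interval. Put

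$$y_i=x_{t_i},\qquad D_i=D(t_{i-1},t_i),\qquad q_i=\max_{j\le N}d(y_i,M_j),\qquad z_i=\langle a,y_i\rangle.$$

The constants below do not depend on $i$. Lemma 2.2 gives

$$\|x_n-y_{i-1}\|\le\kappa_1\sqrt{D_i}\qquad(t_{i-1}\le n\le t_i). \tag{2.16}$$

Each $M_j$ is within $\sqrt{D_i}$ of some iterate in this interval, because its weight there is at least $1$. So $q_{i-1}$ and $q_i$ are at most $(1+2\kappa_1)\sqrt{D_i}$.

By (2.5), the contribution of $M_{j(i)}$ to $y_i-y_{i-1}$ has norm at most $\sqrt{3D_i}$. The remainder has norm at most $(\kappa_1+\sqrt3)\sqrt{D_i}$ and lies in the closed sum $\mathbb Ra+\sum_{j\ne j(i)}M_j^\perp$. Lemma 2.1 now gives

$$y_i-y_{i-1}=\nu_ia+\sum_{j=1}^Nv_{i,j},\qquad v_{i,j}\in M_j^\perp,\qquad\sum_j\|v_{i,j}\|\le\kappa_2\sqrt{D_i}.$$

Consequently, for all $r$,

$$|\langle y_i-y_{i-1},y_r\rangle-\nu_iz_r|\le\kappa_2\sqrt{D_i}\;q_r.$$

Together with (2.4), these estimates verify the hypotheses of Lemma 2.3 on every finite segment of $(y_i)$, with $\varepsilon_i=\kappa_3\sqrt{D_i}$. Thus

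$$\|y_l-y_k\|^2\le\kappa_0\kappa_3^2\,D(t_k,t_l)\qquad(k\le l).$$

So $(y_i)$ converges. By (2.16), $(x_n)$ converges too. ∎

We can now describe exactly which subspaces may be combined with case (C) of Theorem 1.1. By an *extension* of $M_1,\dots,M_N$ we mean this family together with finitely many halfspaces, such that all the sets have a common point.

**Theorem 2.3** *Let $M_1,\dots,M_N$ be subspaces of $H$.*

*(i) All almost simultaneous methods converge strongly, for all extensions and all starting points, if and only if the family is regular.*

*(ii) All methods (1.1) converge strongly, for all extensions and all starting points, if and only if the family is innately regular. The same equivalence holds for products of projections. Here a method need not use every set.*

**Proof.** (i) Necessity follows from Theorem 2.1(iii).

Suppose that the family is regular. By (2.1), all residuals tend to zero along a subsequence on which the weights have a positive limit. Along it, $x_n-P_Mx_n\to0$ by Lemma 2.1. The bounded sequence $(P_Mx_n)$ lies in a finite-dimensional affine space, since its increments are spanned by the projections onto $M$ of the normals of the halfspaces. Hence a further subsequence of $(x_n)$ converges strongly to a point $c$, which lies in all the sets. By (2.1), $\|x_n-c\|$ is nonincreasing. Therefore $x_n\to c$.

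(ii) Sufficiency is Theorem 2.2(a). For necessity, apply Theorem 2.1(ii) to a nonregular subfamily. ∎

**Remark 1.** In Theorem 2.1(i) all the sets are subspaces, so every periodic product converges by Halperin's theorem. The failure is caused by the order of the projections. For the order constructed above, the starting points with convergent orbits form a proper closed subspace. Divergence therefore occurs on an open dense set of starting points.

**2.** The hypothesis of Theorem 2.1 holds in band-limited extrapolation [16]. In $L^2(\mathbb R)$, let $M_1$ consist of the functions whose Fourier transforms are supported in $[-1,1]$. Let $M_2$ consist of the functions vanishing on $[-1,1]$. Then $M=\{0\}$ by analyticity, while far translates of a unit vector of $M_1$ are arbitrarily close to $M_2$. So the pair is not regular. One additional consistent scalar measurement, used at arbitrary times, preserves strong convergence. Three suitable measurements can destroy it.

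**3.** For a nonregular pair of subspaces, Theorems 2.1 and 2.2 show that the least number of added hyperplanes through the origin which permits a divergent product is two or three. We have not decided which.

## References

[1] R. Aharoni and Y. Censor, Block-iterative projection methods for parallel computation of solutions to convex feasibility problems, Linear Algebra Appl. 120 (1989), 165–175.

[2] I. Amemiya and T. Ando, Convergence of random products of contractions in Hilbert space, Acta Sci. Math. (Szeged) 26 (1965), 239–244.

[3] H. H. Bauschke, A norm convergence result on random products of relaxed projections in Hilbert space, Trans. Amer. Math. Soc. 347 (1995), 1365–1373.

[4] H. H. Bauschke and J. M. Borwein, On projection algorithms for solving convex feasibility problems, SIAM Review 38 (1996), 367–426.

[5] H. H. Bauschke and T. T. Tung, The Güntürk–Thao theorem revisited: polyhedral cones and limiting examples, arXiv:2601.07002 (2026).

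[6] L. M. Bregman, The method of successive projection for finding a common point of convex sets, Soviet Math. Dokl. 6 (1965), 688–692.

[7] Nguyen Buong and Pham Van Son, An explicit iteration method for convex feasibility problems in Hilbert spaces, Appl. Math. Sci. 2 (2008).

[8] D. Butnariu and Y. Censor, Strong convergence of almost simultaneous block-iterative projection methods in Hilbert spaces, J. Comput. Appl. Math. 53 (1994), 33–42.

[9] C. S. Güntürk and N. T. Thao, Unrestricted (random) products of projections in Hilbert space: regularity, absolute convergence of trajectories and statistics of displacements, Pure Appl. Funct. Anal. 8 (2023), 519–532.

[10] I. Halperin, The product of projection operators, Acta Sci. Math. (Szeged) 23 (1962), 96–99.

[11] H. S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004), 35–61.

[12] B. Kirchheim, E. Kopecká and S. Müller, Do projections stay close together?, J. Math. Anal. Appl. 350 (2009), 859–871.

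[13] E. Kopecká, When products of projections diverge, arXiv:1901.01921 (2019).

[14] E. Kopecká and V. Müller, A product of three projections, Studia Math. 223 (2014), 175–186.

[15] E. Kopecká and A. Paszkiewicz, Strange products of projections, Israel J. Math. 219 (2017), 271–286.

[16] A. Papoulis, A new algorithm in spectral analysis and band-limited extrapolation, IEEE Trans. Circuits Syst. 22 (1975), 735–742.

[17] J. von Neumann, On rings of operators. Reduction theory, Ann. of Math. 50 (1949), 401–485.

[18] A. Paszkiewicz, The Amemiya–Ando conjecture falls, arXiv:1203.3354 (2012).

[19] M. Sakai, Strong convergence of infinite products of orthogonal projections in Hilbert space, Appl. Anal. 59 (1995), 109–120.
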